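# Additive uniform bounds for weakly interacting functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform error bounds are proved for plug-in estimators of nonlinear functionals, evaluated on iid data after a feature map into the unit ball of $\mathbb R^d$. For a functional with Wasserstein Lipschitz constant $L$ and second-order interaction constant $J\ge L$, the bound of Maurer and Pontil multiplies the complexity of the class of feature maps by $L+J$. We show that the factor $L$ suffices. The constant $J$ enters only through an additive term, which depends on $d$ but not on the class. For fixed $d\ge3$ and sufficiently large samples we determine the order of this term, including its logarithmic factor, with a lower bound valid for every learning algorithm. The proof shows that the influence functions of any such functional have a finite uniform entropy integral.

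## 1 Introduction

Many criteria for the quality of a score function or a representation are not sample means. Examples are weighted areas under the ROC curve, and the training error left after a regularized predictor has been fitted to the features. Such a criterion has the form $f(h_\#\mu)$, where $h$ maps data to $\mathbb R^d$, $h_\#\mu$ is the distribution of the features, and $f$ is a nonlinear functional. To choose $h$ from a class $\mathcal H$ on the basis of $n$ observations, one wants to estimate the criterion uniformly over $\mathcal H$.

Maurer and Pontil ([13], [14]) gave a general method for this purpose and applied it to the weighted AUC. It requires a Lipschitz constant $L$ of $f$ and a constant $J$ which bounds mixed second differences. If the Gaussian complexity of $\mathcal H$ is $K\sqrt n$, their bound has order

$$\frac{(L+J)K}{\sqrt n}.\tag{1}$$

Often $J$ is much larger than $L$. It grows when the weight of a partial AUC approaches a step function, or when a regularization parameter approaches zero. In (1) this growth is multiplied by the full complexity of the class, which raises the question of how the error really depends on $J$.

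Our first contribution, Theorem 1, replaces the product by a sum. For features in the unit ball the error is, up to a logarithmic factor in the second term, at most of order

$$\frac{LK+J\sqrt d}{\sqrt n}.$$

Here $K$ can be defined by Rademacher averages, and the second-order condition can be weakened. Under the original condition and for fixed $d\ge3$, the term $J\sqrt d$ improves to $L(J/L)^{1-2/d}$ times an explicit power of $\ln(eJ/L)$, with no logarithm of $n$. Consequences are a generalization bound for representations trained together with a regularized convex predictor, and a functional central limit theorem.

Our second contribution, Theorem 4, gives matching lower bounds for all learning algorithms, when $n$ is large compared to $J/L$ and $K$. For fixed $d\ge3$ the bounds agree up to constants depending on $d$. For $d\ge5\ln(J/L)$ the optimal rate is $(LK+J\min\{K,\sqrt d\})/\sqrt n$ up to logarithms.

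The upper bounds rest on a structural result, Proposition 7. Under the second-order condition, every influence function of $f$ can be approximated by the influence function at a small sample. Together these functions therefore form a much smaller class than the Lipschitz ball which contains them.

### 1.1 Related work

The bound (1) originates in [11] and [13]. Its form for functionals of the empirical measure is Theorem 7 of [14], and kernel statistics are treated in [15]. The result of [13] has explicit constants and also covers non-symmetric statistics and non-identical distributions, which we do not consider.

Chu and Raginsky [8] proved a chain rule for Rademacher averages (see also [3]). By Kantorovich duality it bounds the error by $LK/\sqrt n$ plus $Ln^{-1/2}$, $Ln^{-1/2}\ln n$ or $Ln^{-1/d}$, for $d=1$, $d=2$ or $d\ge3$, with no second-order condition. The case $d=1$ of Theorem 1, which is the setting of the weighted AUC, thus already follows from [8]. For $d\ge 2$ this route loses the rate $n^{-1/2}$. Our Lemma 6 is a variant of their chain rule with essentially the same proof.

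If $f$ is quadratic, its influence functions form a convex hull. Their entropy can then be bounded by Maurey's sampling argument [16] and its refinements ([1], [9]). Proposition 7 extends this argument to functionals for which no convex hull is available. Second-order expansions which bound the bias of a plug-in estimator are well known (for example [6]). Small entropy of the set of gradients appears as a hypothesis in nonlinear large deviations [7], whereas here it is a conclusion.

### 1.2 Notation

$\mathcal U$ is the closed Euclidean unit ball of $\mathbb R^d$ and $\mathcal P$ is the set of probability measures on $\mathcal U$. We write $\nu g=\int g\,d\nu$ and, as in [14], $\lambda(\mu,\nu)=\lambda\mu+(1-\lambda)\nu$. The metric $d_1$ is the 1-Wasserstein distance and $d_{TV}(\mu,\nu)=|\mu-\nu|(\mathcal U)$, so that $d_1\le d_{TV}\le2$.

The sample is $\mathbf X=(X_1,\dots,X_n)\sim\mu^n$, with values in a space $\mathcal X$ and empirical measure $\hat\mu$. The class $\mathcal H$ consists of countably many measurable maps $h:\mathcal X\to\mathcal U$, and $h_\#$ is the push-forward. For a bounded set $T$ in a Euclidean space let $R(T)=\mathbb E\sup_{x\in T}\langle\epsilon,x\rangle$, where $\epsilon$ is a vector of independent uniform signs. We set

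$$\mathcal H(\mathbf x)=\{(h(x_1),\dots,h(x_n)):h\in\mathcal H\}\subseteq\mathbb R^{dn},\qquad R_n(\mathcal H)=\mathbb E\,R(\mathcal H(\mathbf X)).$$

The letters $C,c$ denote positive universal constants, and $C_d,c_d$ depend only on $d$. Their values may change from line to line.

## 2 Functionals with weak interactions

Fix $0<L\le J$ and write $t=J/L$. For $f:\mathcal P\to\mathbb R$ consider the mixed second difference

$$\Box f=f(\lambda(\mu,\nu))-f(\lambda(\mu',\nu))-f(\lambda(\mu,\nu'))+f(\lambda(\mu',\nu')).$$

We use the following conditions, each required for all $\lambda\in[0,1]$ and $\mu,\mu',\nu,\nu'\in\mathcal P$.

- **(L)** $|f(\mu)-f(\nu)|\le L\,d_1(\mu,\nu)$.
- **(J0)** $|\Box f|\le J\lambda(1-\lambda)\,d_{TV}(\mu,\mu')\,d_{TV}(\nu,\nu')$.
- **(J1)** $|\Box f|\le J\lambda(1-\lambda)\,d_{TV}(\mu,\mu')\,d_1(\nu,\nu')$.

Conditions (L) and (J1) are (b) and (c) in Theorem 7 of [14]. Condition (J1) implies (J0), which is the counterpart for functionals of the weak interaction in [12]. The inequality $J\ge L$ can always be arranged by increasing $J$.

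### 2.1 Uniform bounds

We bound the uniform error of the plug-in estimator, bias included:

$$\Delta=\sup_{h\in\mathcal H}|f(h_\#\hat\mu)-f(h_\#\mu)|.$$

Define $k_d(t)=t^2(\ln et)^{1+1/d}$ and

$$\omega_1(t)=1,\qquad\omega_2(t)=\ln et,\qquad\omega_d(t)=k_d(t)^{\frac12-\frac1d}\quad(d\ge3).$$

**Theorem 1** *Suppose that $f$ satisfies (L).*

*(i) If $f$ satisfies (J0), then*

$$\mathbb E\Delta\le C\,\frac{L\,R_n(\mathcal H)}{n}+C\,J\sqrt{\frac{d\,\ln^3(en)}{n}}.$$

*(ii) If $f$ satisfies (J1), then*

$$\mathbb E\Delta\le C\,\frac{L\,R_n(\mathcal H)}{n}+C_d\,\frac{L\,\omega_d(J/L)}{\sqrt n}.$$

*In both cases $\Delta\le\mathbb E\Delta+L\sqrt{2\ln(1/\delta)/n}$ with probability at least $1-\delta$.*

**Remarks.**

1. The first term is, up to a universal constant, the usual bound for the sample mean of one $L$-Lipschitz loss. The second term is the same for all classes and all distributions.

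2. Let $d\ge4$ be fixed, $L=1$ and $J=K=n^{1/4}$. Then (1) does not tend to zero, and [8] gives $n^{-1/d}$. Part (ii) gives $n^{-1/4}$, which is the rate for linear functionals.

As an application let $\mathcal W$ be a closed convex subset of a Hilbert space. Let $\ell:\mathcal W\times\mathcal U\to\mathbb R$ be convex and $B$-Lipschitz in $w$, and $L$-Lipschitz in $u$. Labels can be included among the coordinates of $u$. For $\alpha>0$ let $w_\nu$ attain the minimum in

$$f(\nu)=\min_{w\in\mathcal W}\ \nu\,\ell(w,\cdot)+\frac\alpha2\|w\|^2 .$$

**Corollary 2** *This functional satisfies (L) and (J0) with $J=\max\{L,B^2/\alpha\}$. The bound of Theorem 1 (i) holds for $\mathbb E\Delta$, and also for the generalization gap*

$$\mathbb E\sup_{h\in\mathcal H}\big|(\hat\mu-\mu)\,\ell(w_{h_\#\hat\mu},h(\cdot))\big|.$$

So the complexity of the representation and the stability [5] of the top layer contribute separately. The loss need not be smooth, and there is no assumption on the complexity of the class $\{\ell(w,\cdot):w\in\mathcal W\}$. That class can be as rich as the whole Lipschitz ball. To see this, take $\ell(w,u)=\sup_a w_a(1+\psi_a(u))$ on the unit ball of $\ell_2$, with $(\psi_a)$ dense among the 1-Lipschitz functions vanishing at $0$.

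The method also gives a limit theorem. Here $\phi_\nu$ is the influence function of $f$ at $\nu$, as defined in Lemma 5.

**Corollary 3** *Suppose that $f$ satisfies (L) and (J1), and that the coordinate functions of the members of $\mathcal H$ form a $\mu$-Donsker class. Then $\sqrt n\,(f(h_\#\hat\mu)-f(h_\#\mu))$ converges weakly in $\ell^\infty(\mathcal H)$ to a centered Gaussian process with covariance $\operatorname{Cov}_\mu(\phi_{h_\#\mu}\circ h,\ \phi_{h'_\#\mu}\circ h')$.*

### 2.2 Lower bounds

Define the minimax regret

$$\mathcal M=\sup_{f,\mathcal H}\ \inf_{\hat h}\ \sup_\mu\ \mathbb E\Big[\max_{h\in\mathcal H}f(h_\#\mu)-f(\hat h_\#\mu)\Big].$$

The outer supremum is over all $f$ satisfying (L) and (J1), and all finite classes, on any space $\mathcal X$, with $R(\mathcal H(\mathbf x))\le K\sqrt n$ for every $\mathbf x\in\mathcal X^n$. The infimum is over all rules which select $\hat h\in\mathcal H$ from the sample.

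Maximizing any estimate of $h\mapsto f(h_\#\mu)$ has regret at most twice the uniform error of that estimate. Hence Theorem 1 bounds $\mathcal M$ from above, and a lower bound on $\mathcal M$ applies to every estimator.

**Theorem 4** *Let $1\le K\le\sqrt n$. Then $\mathcal M\ge cLK/\sqrt n$. Furthermore:*

*(i) If $d\ge3$ and $n\ge t^2k_d(t)$, then*

$$\mathcal M\ge c_d\,\frac{L\,(K+\omega_d(t))}{\sqrt n}.$$

*(ii) If $d\ge5\ln t$ and $n\ge t^4\min\{K^2,d\}$, then*

$$\mathcal M\ge c\,\frac{LK+J\min\{K,\sqrt d\}}{\sqrt n}.$$

**Remarks.**

1. In the range of (i), Theorem 1 (ii) is optimal up to a factor depending on $d$, and maximizing the plug-in estimator is minimax optimal in the same sense. In particular, the logarithm in $k_d$ and its exponent are necessary.

2. Under (J1) the seminorms of [13] satisfy $M_{Lip}\le L/n$ and $J_{Lip}\le2J/n$, and the bias is at most $2J/n$ by (4) below. With the usual comparison of Gaussian and Rademacher averages, [13] gives $\mathcal M\le CJK\sqrt{\ln(nd+1)/n}$. Together with Theorem 1 (i), this shows that (ii) is sharp up to logarithmic factors. In this range the product $JK$ is necessary for $K\le\sqrt d$ and saturates beyond that point.

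3. For $d=1$ the order of $\mathcal M$ is $LK/\sqrt n$. For $d=2$ our bounds can differ by a factor $\ln et$.

## 3 Proofs

Two auxiliary lemmas and the corollaries are proved in the appendix. To treat both second-order conditions together, let $\varrho(u,v)=2\cdot\mathbf 1_{\{u\ne v\}}$ under (J0) and $\varrho(u,v)=\|u-v\|$ under (J1). The corresponding transport distance $d_\varrho$ is $d_{TV}$ in the first case and $d_1$ in the second.

### 3.1 Reduction to influence functions

**Lemma 5** *Let $f$ satisfy (L), and (J0) or (J1). There are $L$-Lipschitz functions $\phi_\nu:\mathcal U\to\mathbb R$, $\nu\in\mathcal P$, with $\phi_\nu(0)=0$, such that for all $\lambda\in(0,1)$ and $\mu,\mu',\nu,\nu'\in\mathcal P$:*

*(i) $\big|\lambda^{-1}[f(\lambda(\mu,\nu))-f(\lambda(\mu',\nu))]-(\mu-\mu')\phi_\nu\big|\le2J\lambda\,d_\varrho(\mu,\mu')$,*

*(ii) $|(\mu-\mu')(\phi_\nu-\phi_{\nu'})|\le J\min\{d_{TV}(\mu,\mu')d_\varrho(\nu,\nu'),\ d_\varrho(\mu,\mu')d_{TV}(\nu,\nu')\}$,*

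*(iii) $f(\nu')-f(\nu)=\int_0^1(\nu'-\nu)\phi_{s(\nu',\nu)}\,ds$.*

Let $\Phi=\{\phi_\nu:\nu\in\mathcal P\}$. By (iii),

$$\Delta\le\Delta^*:=\sup_{\phi\in\Phi,\ h\in\mathcal H}|(\hat\mu-\mu)(\phi\circ h)|.\tag{2}$$

Put $N_0=1$ and $N_j=2^{2^j}$ for $j\ge1$. For a class $\Psi$ of functions on $\mathcal U$, let $e_j(\Psi)$ be the infimum of those $\varepsilon$ such that, for every finitely supported $\pi\in\mathcal P$, the class $\Psi$ is covered by $N_j$ balls of radius $\varepsilon$ in $L_2(\pi)$.

**Lemma 6** *Let $\Psi=-\Psi$ be a uniformly bounded class of $L$-Lipschitz functions on $\mathcal U$. Then*

$$\mathbb E\sup_{\psi\in\Psi,\ h\in\mathcal H}(\hat\mu-\mu)(\psi\circ h)\le C\,\frac{L\,R_n(\mathcal H)}n+\frac C{\sqrt n}\sum_{j:\,2^j\le n}2^{j/2}e_j(\Psi).$$

For the whole Lipschitz ball, $e_j$ has order $2^{-j/d}$, and the series diverges if $d\ge2$. The next result gains an additional factor of almost $2^{-j/2}$.

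**Proposition 7** *Let $f$ satisfy (L), and let $j\ge0$.*

*(i) Under (J0), $\ e_j(\Phi)\le CJ\sqrt{d(j+1)2^{-j}}$.*

*(ii) Under (J1), $\ e_j(\Phi)\le C_d\,2^{-j/d}\min\Big\{L,\ J\sqrt{(j+1)^{1+1/d}\,2^{-j}}\Big\}$.*

**Proof.** (Theorem 1) Apply Lemma 6 to $\Psi=\Phi\cup-\Phi$. Since $e_0(\Psi)\le L$ and $e_{j+1}(\Psi)\le e_j(\Phi)$,

$$\mathbb E\Delta^*\le C\,\frac{L\,R_n(\mathcal H)}n+\frac C{\sqrt n}\Big(L+\sum_{2^j\le n}2^{j/2}e_j(\Phi)\Big).$$

Under (J0) the sum is at most $CJ\sqrt d\,\ln^{3/2}(en)$, which proves (i).

Under (J1), split the sum at $k=k_d(t)$. The terms with $2^j\le k$ contribute at most

$$C_dL\sum_{2^j\le k}2^{j(1/2-1/d)}\le C_dL\,\omega_d(t).$$

The remaining terms contribute at most

$$C_dJ\sum_{2^j>k}2^{-j/d}(j+1)^{\frac{1+1/d}2}\le C_dJ\,k^{-1/d}(\ln et)^{\frac{1+1/d}2}=C_dL\,k^{\frac12-\frac1d}\le C_dL\,\omega_d(t).$$

This proves (ii). By (L), changing one observation changes $\Delta$ by at most $2L/n$. The tail bound follows from the bounded difference inequality [4]. ∎

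### 3.2 Sampling an influence function

The map $\nu\mapsto\phi_\nu$ is only known to be Lipschitz, so replacing $\nu$ by a sample could create a large bias. We control the bias by using that this map is a gradient.

**Lemma 8** *Let $m\in\mathbb N$, $r>0$ and $\beta=r/m$. There is a set $\mathcal Q\subset\mathcal P$ with $|\mathcal Q|\le(1+2/\beta)^{dm}$ and the following property. Suppose $\nu=\frac1m\sum_{i=1}^m\nu_i$, where $\nu_i\in\mathcal P$ is carried by a set of $\varrho$-diameter $r_i$, and $\frac1m\sum_ir_i\le r$. Then there is a random $\tilde\nu\in\mathcal Q$ such that $\chi=\phi_\nu-\phi_{\tilde\nu}$ satisfies*

$$\big(\mathbb E|\chi(u)-\chi(v)|^2\big)^{1/2}\le13J\sqrt{\beta\varrho(u,v)}\qquad\text{for all }u,v\in\mathcal U.$$

**Proof.** Draw $Z_i\sim\nu_i$ independently and let $\hat\nu=\frac1m\sum_i\delta_{Z_i}$. Fix a Euclidean $\beta$-net of $\mathcal U$ with at most $(1+2/\beta)^d$ points, and obtain $\tilde\nu$ by moving each $Z_i$ to a nearest net point. Let $\mathcal Q$ consist of all empirical measures of $m$ net points.

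*Step 1: values of $f$.* Parts (ii) and (iii) of Lemma 5 give

$$|f(\pi')-f(\pi)-(\pi'-\pi)\phi_\pi|\le\tfrac J2\,d_{TV}(\pi,\pi')\,d_\varrho(\pi,\pi').\tag{3}$$

Start from $\lambda(\delta_u,\nu)$ and replace $\nu_i$ by $\delta_{Z_i}$, for $i=1,\dots,m$ in turn. In step $i$ the measure changes by $\frac{1-\lambda}m(\delta_{Z_i}-\nu_i)$. The linear term in (3) has mean zero given the earlier steps, and the remainder is at most $Jr_i/m^2$. Thus for all $u\in\mathcal U$ and $\lambda\in[0,1]$,

$$|\mathbb Ef(\lambda(\delta_u,\hat\nu))-f(\lambda(\delta_u,\nu))|\le J\beta.\tag{4}$$

Since $L\le J$, condition (L) also gives, for every realization,

$$|f(\lambda(\delta_u,\tilde\nu))-f(\lambda(\delta_u,\hat\nu))|\le J\beta.\tag{5}$$

*Step 2: from values to derivatives.* Fix $u,v$, and abbreviate $\varrho=\varrho(u,v)$ and $Y(\pi)=\phi_\pi(u)-\phi_\pi(v)$. Apply Lemma 5 (i) with $\mu=\delta_u$ and $\mu'=\delta_v$, at both $\nu$ and $\hat\nu$. With (4) this gives

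$$|\mathbb EY(\hat\nu)-Y(\nu)|\le4J\lambda\varrho+2J\beta/\lambda .$$

If $\beta<\varrho$, choose $\lambda=\sqrt{\beta/\varrho}$ to get the bound $6J\sqrt{\beta\varrho}$. If $\beta\ge\varrho$, Lemma 5 (ii) gives directly the bound $2J\varrho\le2J\sqrt{\beta\varrho}$. The same argument with (5) gives $|Y(\tilde\nu)-Y(\hat\nu)|\le6J\sqrt{\beta\varrho}$.

*Step 3: variance.* By Lemma 5 (ii), changing $Z_i$ changes $Y(\hat\nu)$ by at most $\frac{2J}m\min\{r_i,\varrho\}$. The Efron–Stein inequality [4] gives

$$\operatorname{Var}Y(\hat\nu)\le\frac{J^2}{m^2}\sum_ir_i\varrho\le J^2\beta\varrho .$$

Adding the bias, the standard deviation and the rounding error proves the lemma. ∎

### 3.3 Proof of Proposition 7

Fix a finitely supported $\pi\in\mathcal P$ and write $\|\cdot\|_\pi$ for the norm of $L_2(\pi)$.

**Part (i).** Let $m=\lfloor2^j/(d(j+1))\rfloor$. If $m=0$, the claim follows from $e_j(\Phi)\le L\le J$. Otherwise use Lemma 8 with $\nu_i=\nu$ and $r=2$. Then $|\mathcal Q|\le(1+m)^{dm}\le N_j$. Taking $v=0$ and integrating over $u$ gives

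$$\mathbb E\|\phi_\nu-\phi_{\tilde\nu}\|_\pi^2\le(26J)^2/m.$$

Some realization of $\tilde\nu$ satisfies the same bound, so $e_j(\Phi)\le26J/\sqrt m$.

**Part (ii).** We stratify the sample, and then cover the remaining error a second time.

*Stratification.* Every $\nu\in\mathcal P$ satisfies the hypothesis of Lemma 8 with $r=8\sqrt d\,m^{-1/d}$. To see this, let $q=\lfloor m^{1/d}\rfloor$ and divide $[-1,1]^d$ into $q^d$ equal cubes, listed so that consecutive cubes touch. Going through the list, cut $\nu$ into $m$ pieces $\nu_i/m$ of mass $1/m$, splitting the mass of a cube proportionally where necessary.

The measure $\nu_i$ is carried by a run of $n_i$ consecutive cubes. Successive runs share at most one cube, so $\sum_in_i\le m+q^d\le2m$. Since $r_i\le2\sqrt d\,n_i/q$ and $q\ge m^{1/d}/2$, the claim follows. We therefore have

$$\beta=8\sqrt d\,m^{-1-1/d},\qquad\ln|\mathcal Q|\le dm\ln(1+m^2).\tag{6}$$

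*A multiscale cover.* For $i\ge0$ divide $[-1,1]^d$ into $2^{id}$ dyadic cubes. Let $P_i$ map each $u\in\mathcal U$ to a fixed point of $\mathcal U$ in the same cube, with $P_0=0$. Then $\|u-P_iu\|\le2\sqrt d\,2^{-i}$. For an integer $l\ge0$ and $A>0$ define

$$\mathcal K(A)=\{\chi:\ \chi(0)=0,\ \ \|\chi-\chi\circ P_i\|_\pi\le A2^{l-i}\text{ for }0\le i\le l\}.$$

We claim that $\mathcal K(A)$ is covered by $\exp(C2^{ld})$ balls of radius $3A$. Write

$$\chi=(\chi-\chi\circ P_l)+\sum_{i=1}^l(\chi\circ P_i-\chi\circ P_{i-1}).$$

The first term has norm at most $A$. The $i$-th summand lies in the ball of radius $3A2^{l-i}$ of a fixed space of dimension at most $2^{id}$. That ball has a net of radius $A2^{i-l}$ with at most $(7\cdot4^{l-i})^{2^{id}}$ points. The radii of these nets sum to at most $2A$, and the logarithms of their sizes sum to at most $C2^{ld}$. This proves the claim.

*Combination.* Put $m=\lfloor c_d2^j/(j+1)\rfloor$, and let $l$ be the largest integer with $2^{ld}\le c_d2^j$. By (6) we can choose $c_d$ so small that $|\mathcal Q|\exp(C2^{ld})\le N_j$. We may assume $m\ge1$ and $l\ge0$, since this excludes only indices below a constant depending on $d$, and for those $e_j(\Phi)\le L$ suffices.

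By the Lipschitz property, $\Phi\subseteq\mathcal K(2\sqrt d\,L2^{-l})$. This gives $e_j(\Phi)\le C_dL2^{-j/d}$.

Now let $\chi=\phi_\nu-\phi_{\tilde\nu}$ be as in Lemma 8. Taking $v=P_iu$ and integrating over $u$ gives

$$\mathbb E\sum_{i=0}^l2^{i-l}\|\chi-\chi\circ P_i\|_\pi\le C_dJ\sqrt\beta\sum_{i=0}^l2^{i-l}2^{-i/2}\le C_dJ\sqrt\beta\,2^{-l/2}=:A .$$

Hence some realization of $\chi$ lies in $\mathcal K(A)$. It follows that $\Phi$ is covered by the $|\mathcal Q|$ translates $\phi_{\tilde\nu}+\mathcal K(A)$, and

$$e_j(\Phi)\le3A\le C_dJ\,m^{-\frac12-\frac1{2d}}\,2^{-\frac j{2d}}\le C_dJ\,(j+1)^{\frac12+\frac1{2d}}\,2^{-\frac j2-\frac jd}.$$

This completes the proof. ∎

### 3.4 Proof of Theorem 4

For integers $m\ge1$ and $1\le k\le n$ let

$$\mathcal X=\{1,\dots,m\}\cup\big(\{1,\dots,k\}\times\{-1,1\}\big),\qquad\gamma=\tfrac12\sqrt{k/n}.$$

For $\tau\in\{-1,1\}^k$ let $\mu_\tau$ give mass $1/(2m)$ to each point $i$, and mass $(1+\gamma\zeta\tau_j)/(4k)$ to each point $(j,\zeta)$.

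If $\tau$ and $\tau'$ differ in one coordinate, then $KL(\mu_\tau^n,\mu_{\tau'}^n)\le2n\gamma^2/k=1/2$. Pinsker's inequality and Assouad's lemma ([18], Theorem 2.12) show that every estimator $\hat\sigma$ of $\tau$ satisfies

$$\max_\tau\mathbb E_\tau\,|\{j:\hat\sigma_j\ne\tau_j\}|\ge k/4.\tag{7}$$

We also use Massart's finite class bound. If $2^k$ maps are pointwise within distance $s$ of one fixed map, then $R(\mathcal H(\mathbf x))\le s\sqrt{2nk}$ for every $\mathbf x$.

For the first assertion of the theorem take $k=\lfloor K^2\rfloor$ and the linear functional $f(\nu)=L\int u_1\,d\nu(u)$. For $\sigma\in\{-1,1\}^k$ let $h_\sigma(i)=0$ and $h_\sigma(j,\zeta)=(\zeta\sigma_j/2,0,\dots,0)$. This class is admissible, and $f((h_\sigma)_\#\mu_\tau)=L\gamma\langle\sigma,\tau\rangle/(4k)$. So (7) gives $\mathcal M\ge L\gamma/8\ge cLK/\sqrt n$.

In the nonlinear construction, $h_\sigma$ encodes $\sigma$ by small displacements of the points $1,\dots,m$. The functional decodes $\sigma$ and then applies a test function depending on $\sigma$ to the other points.

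**Lemma 9** *Let $m,k\ge1$ be integers with $n\ge t^2k$. Let $b,r,s>0$ and $\eta=b/t$, and let $Z\subset\mathbb R^d$ be finite. Suppose that:*

*(a) $\mathcal U$ contains pairwise disjoint open balls $B(y_i,2r)$ and $B(v_{j,\zeta},b)$, for $i\le m$, $j\le k$ and $\zeta=\pm1$;*

*(b) the points of $Z$ have mutual distances at least $2\eta$ and norms at most $s$, and $s+\eta\le r$;*

*(c) $2^k\le(|Z|/4)^{m/2}$, $\ mb\le3t^2r$ and $s\sqrt{2k}\le K$.*

*Then $\mathcal M\ge cLb\sqrt{k/n}$.*

**Proof.** *The class.* At most $2^m|Z|^{m/2}$ words of $Z^m$ agree with a given word in more than $m/2$ places. By (c), a greedy choice gives words $z^\sigma\in Z^m$, $\sigma\in\{-1,1\}^k$, any two of which agree in at most $m/2$ places. Put

$$h_\sigma(i)=y_i+z_i^\sigma,\qquad h_\sigma(j,\zeta)=v_{j,\zeta}.$$

This class satisfies $R(\mathcal H(\mathbf x))\le s\sqrt{2nk}\le K\sqrt n$.

*The functional.* Define

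$$\begin{aligned}
g_i(u)&=\min\{1,(2-\|u-y_i\|/r)_+\},\\
a_\sigma(u)&=\textstyle\sum_i(1-\|u-y_i-z_i^\sigma\|/\eta)_+,\\
\psi_\sigma(u)&=\textstyle\sum_{j,\zeta}\zeta\sigma_j(b-\|u-v_{j,\zeta}\|)_+ .
\end{aligned}$$

Let $p(x)=\sqrt{(x-1)^2+0.01}-0.1$. Then $p\ge0$, $p(1)=0$, $x\le1.1+p(x)$, $|p'|\le1$ and $|p''|\le10$. Let $\theta:\mathbb R\to[0,1]$ be a fixed smooth function which equals $0$ on $(-\infty,0.45]$ and $1$ on $[0.5,\infty)$. Set

$$V(\nu)=\frac1m\sum_ip(2m\,\nu g_i),\qquad F_\sigma(\nu)=\theta\big(\tfrac12-V(\nu)\big)\,\theta(\nu a_\sigma)\,\sin(\nu\psi_\sigma/\eta),$$

and let $F=\sum_\sigma F_\sigma$.

*At most one term is active.* The term $F_\sigma$ and its derivatives vanish at $\nu$ unless $V(\nu)<0.05$ and $\nu a_\sigma>0.45$. For $\sigma\ne\sigma'$, condition (b) gives $a_\sigma+a_{\sigma'}\le\sum_i\kappa_ig_i$, where $\kappa_i=2$ if $z_i^\sigma=z_i^{\sigma'}$ and $\kappa_i=1$ otherwise. Since $\sum_i\kappa_i\le3m/2$,

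$$\nu a_\sigma+\nu a_{\sigma'}\le\sum_i\kappa_i\,\frac{1.1+p(2m\,\nu g_i)}{2m}\le0.825+V(\nu).$$

If $V(\nu)<0.05$, the right side is below $0.9$. So two terms cannot both be active.

*Derivatives.* If $\xi$ is a difference of two members of $\mathcal P$, write $\|\xi\|_W$ and $\|\xi\|_{TV}$ for their distances in $d_1$ and $d_{TV}$. We show that each of the three factors $G$ of $F_\sigma$ satisfies $|G|\le1$ and

$$|G'[\xi]|\le C\min\Big\{\frac{\|\xi\|_W}\eta,\ t\|\xi\|_{TV}\Big\},\qquad|G''[\xi,\xi']|\le C\,\frac t\eta\,\|\xi\|_W\|\xi'\|_{TV}.\tag{8}$$

For the second and third factors this holds because $a_\sigma$ and $\psi_\sigma/\eta$ are $(1/\eta)$-Lipschitz and bounded by $t$.

For the first factor, the $g_i$ are $(1/r)$-Lipschitz and are nonzero on disjoint sets. Hence

$$|V'[\xi]|\le2\min\{\|\xi\|_W/r,\ \|\xi\|_{TV}\},$$

$$|V''[\xi,\xi']|\le40m\max_i|\xi g_i|\sum_i|\xi'g_i|\le40\,\frac mr\,\|\xi\|_W\|\xi'\|_{TV}.$$

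By (b) and (c) we have $1/r\le1/\eta$ and $m/r\le3t/\eta$, so (8) holds for this factor too.

By the product rule, (8) holds for $F_\sigma$. It holds for $F$ as well, because at most one term is active at any point. Integrating along segments and parallelograms shows that $f=cL\eta F$ satisfies (L) and (J1) for a sufficiently small universal $c$.

*The regret.* At $\nu=(h_\sigma)_\#\mu_\tau$ we have $V(\nu)=0$ and $\nu a_\sigma=1/2$. Therefore

$$f((h_\sigma)_\#\mu_\tau)=cL\eta\,\sin\Big(\frac{t\gamma\langle\sigma,\tau\rangle}{2k}\Big).$$

Since $n\ge t^2k$, the argument of the sine lies in $[-1/4,1/4]$, where the slope exceeds $1/2$. The regret of $h_\sigma$ under $\mu_\tau$ is thus at least $cLb\gamma\,|\{j:\sigma_j\ne\tau_j\}|/(2k)$. The conclusion follows from (7). ∎

**Proof.** (Theorem 4) We have already shown $\mathcal M\ge cLK/\sqrt n$, so it remains to obtain the second term of each bound. We may assume that $t$ exceeds a constant depending on $d$ in (i), and that $t\ge17$ in (ii). Otherwise the first term dominates up to a constant.

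(i) Take

$$m=\lfloor t^2(\ln t)^{1/d}\rfloor,\qquad k=\lfloor\tfrac12m\ln t\rfloor,\qquad r=c_dm^{-1/d},\qquad b=c_dk^{-1/d},$$

with the same $c_d$ in both places, small enough for (a). Then $c\,k_d(t)\le k\le k_d(t)$, so $n\ge t^2k$.

Let $Z$ consist of $\lceil4t\rceil$ grid points with spacing $2\eta$ and norm at most $s=C_d\eta t^{1/d}$. For large $t$ we have $b\le r$ and $s+\eta\le r$, which gives (b). For (c), note that for large $t$

$$2^k\le t^{m/2},\qquad\frac{mb}r=m\Big(\frac mk\Big)^{1/d}\le3t^2,\qquad s\sqrt{2k}\le C_d\,t^{-1/d}\ln et\le1.$$

Lemma 9 gives $\mathcal M\ge c_dLk^{1/2-1/d}/\sqrt n\ge c_dL\,\omega_d(t)/\sqrt n$.

(ii) Let $d'=\lfloor\min\{K^2,d\}\rfloor$ and take

$$m=\lfloor t^2\rfloor,\qquad k=\lfloor md'/2\rfloor,\qquad r=b=1/16,\qquad s=16\eta=1/t.$$

By a volume comparison, $\mathcal U$ contains $3^d$ disjoint open balls of radius $1/8$. Since $d\ge5\ln t$, we have $m+2k\le t^2(1+d)\le3^d$, which gives (a).

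A $d'$-dimensional ball of radius $s$ contains a $2\eta$-separated set $Z$ with $|Z|\ge8^{d'}$, and $s+\eta\le r$ because $t\ge17$. This gives (b). Condition (c) follows from $|Z|/4\ge2^{d'}$, $m\le t^2$ and $s\sqrt{2k}\le\sqrt{d'}\le K$. Finally $n\ge t^4d'\ge t^2k$. Lemma 9 gives $\mathcal M\ge cJ\sqrt{d'/n}$. ∎

## 4 Conclusion

For Lipschitz, weakly interacting functionals of bounded $d$-dimensional features, the uniform estimation error is bounded by the usual Rademacher term plus a term which does not depend on the class. The reason is that a bound on second differences forces the set of influence functions to have small entropy. For $d\ne2$ and sufficiently large samples, the bound under the conditions of [14] is minimax optimal up to constants depending on $d$. The exact order for $d=2$, and for samples smaller than those allowed in Theorem 4, remains open.

# Appendix

## A Proof of Lemma 5

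Write $D_\lambda(\nu;\mu,\mu')=\lambda^{-1}[f(\lambda(\mu,\nu))-f(\lambda(\mu',\nu))]$. By (L), $|D_\lambda|\le Ld_1(\mu,\mu')$. Apply the second-order condition as stated, and again with the two pairs of measures exchanged. This gives

$$|D_\lambda(\nu;\mu,\mu')-D_\lambda(\nu';\mu,\mu')|\le J\min\{d_{TV}(\mu,\mu')d_\varrho(\nu,\nu'),\ d_\varrho(\mu,\mu')d_{TV}(\nu,\nu')\}.\tag{9}$$

Pass from $\lambda(\mu',\nu)$ to $\lambda(\mu,\nu)$ in $N$ equal steps. This writes $D_\lambda(\nu;\mu,\mu')$ as the average of $N$ quotients $D_{\lambda/N}(\nu_i;\mu,\mu')$. Here $\nu_i\ge(1-\lambda)\nu$, so $d_{TV}(\nu_i,\nu)\le2\lambda$. By (9),

$$|D_\lambda(\nu;\mu,\mu')-D_{\lambda/N}(\nu;\mu,\mu')|\le2J\lambda\,d_\varrho(\mu,\mu').$$

Any two positive rationals are integer multiples of a common number. Hence

$$|D_\lambda-D_{\lambda'}|\le2J(\lambda+\lambda')\,d_\varrho(\mu,\mu')$$

for rational $\lambda,\lambda'\in(0,1)$, and by continuity for all $\lambda,\lambda'\in(0,1)$. So $D=\lim_{\lambda\to0}D_\lambda$ exists and $|D_\lambda-D|\le2J\lambda\,d_\varrho(\mu,\mu')$.

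Define $\phi_\nu(u)=D(\nu;\delta_u,\delta_0)$. Since

$$D(\nu;\mu,\mu')=D(\nu;\mu,\delta_0)-D(\nu;\mu',\delta_0),$$

this function is $L$-Lipschitz and vanishes at $0$.

Let $\mu=\sum_ip_i\delta_{u_i}$ be finitely supported. Moving the masses $\lambda p_i$ from $0$ to $u_i$ one at a time gives

$$D_\lambda(\nu;\mu,\delta_0)=\sum_ip_iD_{\lambda p_i}(\nu_i;\delta_{u_i},\delta_0),\qquad d_{TV}(\nu_i,\nu)\le2\lambda.$$

Letting $\lambda\to0$ and using (9) gives $D(\nu;\mu,\delta_0)=\mu\phi_\nu$. Both sides are $d_1$-continuous in $\mu$, so the identity holds for all $\mu\in\mathcal P$. Thus $D(\nu;\mu,\mu')=(\mu-\mu')\phi_\nu$. This proves (i), and (9) gives (ii).

For (iii) let $\nu_s=s(\nu',\nu)$. For $s<1$ and small $\lambda$,

$$f(\nu_{s+\lambda})-f(\nu_s)=\lambda D_\lambda(\nu_{s/(1-\lambda)};\nu',\nu).$$

By (9), the Lipschitz function $s\mapsto f(\nu_s)$ has right derivative $(\nu'-\nu)\phi_{\nu_s}$. Integration gives (iii). ∎

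## B Proof of Lemma 6

The argument follows [8], which builds on [10]. It uses two published theorems.

- **Bednorz and Latała [2].** Every bounded set $T$ in a Euclidean space is contained in a sum $T_1+T_2$, where $\sup_{x\in T_1}\|x\|_1\le CR(T)$ and the Gaussian average of $T_2$ is at most $CR(T)$.
- **Majorizing measures [17].** There are sets $S_j\subseteq T_2$ with $|S_j|\le N_j$ such that $\sup_{y\in T_2}\sum_j2^{j/2}\operatorname{dist}(y,S_j)$ is at most $C$ times the Gaussian average of $T_2$.

Fix the sample and let $T=\mathcal H(\mathbf X)\subseteq\mathcal U^n$. For $x\in\mathcal U^n$ write $\psi(x)=(\psi(x_1),\dots,\psi(x_n))$. By symmetrization it suffices to prove

$$R(\Psi(T))\le CLR(T)+C\sqrt n\sum_{2^j\le n}2^{j/2}e_j(\Psi).$$

Replace $T_2$ and the $S_j$ by their coordinatewise Euclidean projections onto $\mathcal U^n$, which does not increase distances. For every $x\in T$ there is then $y\in T_2$ with $\sum_i\|x_i-y_i\|\le CR(T)$. Hence

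$$R(\Psi(T))\le CLR(T)+R(\Psi(T_2)).$$

Take any numbers $\varepsilon_j>e_j(\Psi)$. For each $y\in S_j$, the set $\Psi(y)\subset\mathbb R^n$ has a net of radius $\sqrt n\,\varepsilon_j$ with at most $N_j$ points. Let $B_j$ be the union of these nets over $y\in S_j$. Then $|B_0|=1$, $|B_j|\le N_{j+1}$, and for all $\psi\in\Psi$ and $y\in T_2$,

$$\operatorname{dist}(\psi(y),B_j)\le L\operatorname{dist}(y,S_j)+\sqrt n\,\varepsilon_j.$$

Apply generic chaining [17] along $B_0,\dots,B_{j^*}$, where $2^{j^*}\le n<2^{j^*+1}$. By Cauchy–Schwarz, the final remainder is at most $\sqrt n\operatorname{dist}(\psi(y),B_{j^*})$. Thus

$$R(\Psi(T_2))\le C\sup_{\psi,y}\sum_{j\le j^*}2^{j/2}\operatorname{dist}(\psi(y),B_j)\le CLR(T)+C\sqrt n\sum_{j\le j^*}2^{j/2}\varepsilon_j.$$

Let $\varepsilon_j$ decrease to $e_j(\Psi)$. ∎

## C Proofs of the corollaries

**Proof.** (Corollary 2) A minimum of $L$-Lipschitz functionals satisfies (L). Adding the strong convexity inequalities at $w_\nu$ and $w_{\nu'}$ gives, as in [5],

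$$\alpha\|w_\nu-w_{\nu'}\|^2\le(\nu-\nu')\big(\ell(w_{\nu'},\cdot)-\ell(w_\nu,\cdot)\big)\le B\|w_\nu-w_{\nu'}\|\,d_{TV}(\nu,\nu').$$

Hence

$$\|\ell(w_\nu,\cdot)-\ell(w_{\nu'},\cdot)\|_\infty\le(B^2/\alpha)\,d_{TV}(\nu,\nu').\tag{10}$$

The difference $f(\nu')-f(\nu)$ lies between $(\nu'-\nu)\ell(w_{\nu'},\cdot)$ and $(\nu'-\nu)\ell(w_\nu,\cdot)$. So $f$ is differentiable along segments, with influence function $\phi_\nu=\ell(w_\nu,\cdot)-\ell(w_\nu,0)$. With $\mu_s=s(\mu,\mu')$ we obtain

$$\Box f=\lambda\int_0^1(\mu-\mu')\big(\ell(w_{\lambda(\mu_s,\nu)},\cdot)-\ell(w_{\lambda(\mu_s,\nu')},\cdot)\big)\,ds.$$

Now (10) gives (J0). The supremum in the corollary is at most $\Delta^*$ from (2), and the proof of Theorem 1 bounds $\mathbb E\Delta^*$. ∎

**Proof.** (Corollary 3) Let $\mathbb G_n=\sqrt n(\hat\mu-\mu)$ and

$$\Psi_\eta=\{\phi-\phi':\ \phi,\phi'\in\Phi,\ \|\phi-\phi'\|_\infty\le\eta\}.$$

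We have $e_j(\Psi_\eta)\le\eta$ and $e_{j+1}(\Psi_\eta)\le2e_j(\Phi)$. By Proposition 7 (ii) and dominated convergence, $\Sigma_\eta=\sum_{j\ge0}2^{j/2}e_j(\Psi_\eta)$ tends to $0$ as $\eta\to0$.

Fix $\varepsilon>0$. The Donsker property implies total boundedness and asymptotic equicontinuity in mean of the symmetrized process ([19], Section 2.3). So $\mathcal H$ has a finite partition $\mathcal H_1,\dots,\mathcal H_A$ with $\limsup_nR_n(\mathcal H_a)/\sqrt n\le\varepsilon$ for each $a$.

Apply Lemma 6 to each cell. The supremum over a cell has bounded differences $2\eta/\sqrt n$, so taking the maximum over cells adds at most $\eta\sqrt{2\ln A}$ in expectation. This gives

$$\limsup_n\ \mathbb E\sup_{\psi\in\Psi_\eta,\,h\in\mathcal H}|\mathbb G_n(\psi\circ h)|\le CL\varepsilon+C\Sigma_\eta+\eta\sqrt{2\ln A}.$$

Letting first $\eta\to0$ and then $\varepsilon\to0$,

$$\lim_{\eta\to0}\limsup_n\ \mathbb E\sup_{\psi\in\Psi_\eta,\,h\in\mathcal H}|\mathbb G_n(\psi\circ h)|=0.\tag{11}$$

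For any finite set of Lipschitz functions, the compositions with $\mathcal H$ form a Donsker class ([19], Section 2.10). By the Arzelà–Ascoli theorem, $\Phi$ has finite $\eta$-nets in the supremum norm. Together with (11), this gives asymptotic tightness of $\mathbb G_n$ on $\Phi\circ\mathcal H$, so that class is Donsker.

Finite nets of the 1-Lipschitz functions vanishing at $0$ show in the same way that $\sup_hd_1(h_\#\hat\mu,h_\#\mu)\to0$ in probability. By Lemma 5 (ii), every $\nu$ on the segment from $h_\#\mu$ to $h_\#\hat\mu$ satisfies

$$\|\phi_\nu-\phi_{h_\#\mu}\|_\infty\le2J\,d_1(h_\#\hat\mu,h_\#\mu).$$

Lemma 5 (iii) and (11) now give

$$\sup_{h\in\mathcal H}\big|\sqrt n\,(f(h_\#\hat\mu)-f(h_\#\mu))-\mathbb G_n(\phi_{h_\#\mu}\circ h)\big|\to0\quad\text{in probability}.$$

The corollary follows because $\Phi\circ\mathcal H$ is Donsker. ∎
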